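\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\lmin}{\lambda_{\min}}

\title{\bf Escaping Saddle Points with Few Perturbations:\\
The Limits of Successive Convex Approximation\\ with Hessian-Based Surrogates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Perturbed successive convex approximation (SCA) seeks an $\epsilon$ second order stationary point by displacing the iterate $\tilde O(\epsilon^{-3/2})$ times in $\tilde O(\epsilon^{-2})$ iterations. We ask how far a good surrogate can replace these perturbations. We consider objectives on $\R^d$ with Lipschitz gradient and Hessian, the standard step size bound, and quadratic surrogates whose curvature is any positive definite function of the current Hessian. With $q=O(\epsilon^{-3/2})$ arbitrary perturbations of length $O(1/(q\epsilon))$, every such method needs $\Omega(\epsilon^{-2}\min\{d,\epsilon^{-3/2}/q\})$ iterations. An almost dimension free $\epsilon^{-2}$ rate therefore requires $\tilde\Omega(\epsilon^{-3/2})$ perturbations. Conversely, we construct surrogates that need only a random starting point and $\tilde O(d\epsilon^{-2})$ iterations, although gradient descent can take exponential time from such a start. The two bounds agree up to logarithms when $qd=O(\epsilon^{-3/2})$. The surrogates have to be badly conditioned: in this range, condition number $K$ costs a further factor $e^{\Omega(d/K)}$.
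\end{abstract}

\section{Introduction}

Non-convex problems are routine in machine learning, signal processing and communications. For several of them it is enough to find a point with a small gradient and no markedly negative curvature \cite{Ge,Jin}. Successive convex approximation (SCA) treats such a problem by repeatedly moving toward the minimizer of a strongly convex surrogate \cite{Scutari}. A convex surrogate has no negative curvature, so the method can stall near a saddle point. Bedi, Rajawat and Aggarwal \cite{Bedi} therefore proposed P-SCA, which perturbs the iterate when the gradient is small. They state a bound of $\tilde O(\epsilon^{-2})$ iterations for reaching an $\epsilon$ second order stationary point ($\epsilon$-SOSP), where $\tilde O$ hides logarithms, including those of the dimension $d$. Their method makes $\tilde O(\epsilon^{-3/2})$ perturbations in that time.

Gradient descent needs perturbations, since from a random start alone it can take exponential time \cite{Du}. But SCA is also free to choose its surrogate, and P-SCA does not use this freedom to escape. The question of this paper is how many of the perturbations a well chosen surrogate can save.

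We study \emph{spectral surrogates}, which are quadratic models whose curvature is a positive definite function of the current Hessian. The function may change arbitrarily between iterations, and the step size obeys the descent condition of \cite{Bedi}. Suppressing the smoothness constants and the initial gap, and for small $\epsilon$, we prove the following.
\begin{itemize}
\item With $q=O(\epsilon^{-3/2})$ perturbations of length $O(1/(q\epsilon))$, the number of iterations is $\Omega(\epsilon^{-2}\min\{d,\epsilon^{-3/2}/q\})$ (Theorem~\ref{thm:lower}). This holds even if the surrogates and perturbations are chosen with full knowledge of the objective. In this class, the perturbation count of P-SCA cannot be reduced by more than logarithms without losing its rate.
\item A random start and no further perturbation suffice for $\tilde O(d\epsilon^{-2})$ iterations (Theorem~\ref{thm:upper}). When $d=O(\epsilon^{-3/2})$, deleting the perturbation step thus costs a factor $\tilde\Theta(d)$. In the worst case, $\epsilon^{-3/2}/d$ perturbations are essentially no better than one.
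\item For the familiar surrogate that keeps the positive part of the Hessian and adds a proximal term of weight $\tau\sqrt\epsilon$, with $\tau\le1$, a random start and a small constant step give polynomial time at $\tau=1/(8d)$. The worst-case time is $e^{\Omega(\tau d)}$ when $d=O(\epsilon^{-3/2})$ (Theorem~\ref{thm:classical}).
\end{itemize}
The factor $d$ comes from the convexity of the surrogate. While the objective falls, the method can be forced to contract about $d$ directions at once, and then to expand them again one at a time. For the upper bound, we make the iteration expand volume near every saddle and limit the volume that it loses elsewhere.

\section{Related Work}

Many first order methods avoid strict saddles from almost every starting point \cite{Lee}, but these results give no rate. Rates for perturbed gradient methods were obtained in \cite{Ge,Jin}. With the proximal-linear surrogate, P-SCA is the method of \cite{Jin} up to parameter values. We use only this case for comparison, and none of our proofs relies on \cite{Bedi}.

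The closest work is that of Du et al.\ \cite{Du}. They lead randomly initialized gradient descent through $d$ saddles whose escape times grow geometrically, and they note that a long slope can squeeze the iterates against a stable manifold. Zuo \cite{Zuo} gives a planar example without a Lipschitz Hessian. We borrow both the chain and the slope from \cite{Du}, and we write the chain as a sum of nearest-neighbor terms as in \cite{Carmon}. The new points are that our function resists arbitrary, even discontinuous, spectral preconditioning, and that it restores itself after a perturbation. An exponential bound like that of \cite{Du} is the case $q=K=1$ of Theorem~\ref{thm:lower}.

Positive definite functions of the Hessian define the regularized Newton method \cite{Ueda} and the saddle-free Newton method \cite{Dauphin}. The saddle escape bounds for such directions in \cite{Paternain,RSFN} use perturbations, and the trust region method of \cite{Dragomir} randomizes every subproblem. Cubic regularization \cite{NP} needs no noise, but it takes longer steps than SCA and can leave an exact saddle along an eigenvector. We know of no earlier polynomial bound for SCA from a random start alone, and of no earlier trade-off between perturbations and iterations. One of our two kinds of phase is a damped regularized Newton method, with a shift of order $\sqrt{\norm{\nabla U}}$ as in \cite{Mishchenko}.

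Oracle lower bounds for detecting negative curvature are $\Omega(\log d)$ for randomized methods \cite{Simchowitz} and $\Omega(d)$ for deterministic methods that use Hessian-vector products (see \cite{Dragomir}). They rest on hiding an eigenvector. Our bound concerns a class of iterations and hides nothing, and its dimension factor multiplies $\epsilon^{-2}$.

\section{Preliminaries}

We write $g=\nabla U$ and $H=\nabla^2U$, with a subscript $t$ for their values at $x_t$. Norms are Euclidean or operator norms, and $\norm{\cdot}_*$ is the nuclear norm. A scalar function acts on a symmetric matrix through its eigenvalues. The Lipschitz constants of $g$ and $H$ are $L_1$ and $L_2$, and $\Delta$ bounds the initial gap.

\begin{definition}
A point $x$ is an $\epsilon$-SOSP if $\norm{g(x)}\le\epsilon$ and $\lmin(H(x))\ge-\sqrt{L_2\epsilon}$.
\end{definition}

\begin{definition}[Normalized units]
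Put
\[
\kappa=\frac{L_1}{\sqrt{L_2\epsilon}},\qquad S=\frac{\Delta\sqrt{L_2}}{\epsilon^{3/2}},\qquad\text{so that}\quad \kappa S=\frac{L_1\Delta}{\epsilon^2}.
\]
Replacing $U(x)$ by $U(\ell x)/(\epsilon\ell)$ with $\ell=\sqrt{\epsilon/L_2}$ gives $\epsilon=L_2=1$, $L_1=\kappa$ and $\Delta=S$. Algorithm~\ref{alg:two} and all proofs use these units.
\end{definition}

\section{Problem Formulation}

We minimize $U:\R^d\to\R$ starting from the origin. A spectral surrogate at $x_t$ has the form
\begin{equation}\label{eq:surrogate}
\tilde U_t(x;x_t)=U(x_t)+g_t^T(x-x_t)+\tfrac12(x-x_t)^TM_t(x-x_t),\qquad M_t=\phi_t(H_t)\succ0 .
\end{equation}
A constant $\phi_t$ gives gradient descent. The choices $\lambda+\rho_t$, $|\lambda|+\rho_t$ and $\max\{\lambda,0\}+\rho_t$ for $\phi_t(\lambda)$ give the regularized, saddle-free and convexified Newton models. Algorithm~\ref{alg:one} describes all the methods that we consider.

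\begin{algorithm}[ht]
\caption{SCA with $q$ perturbations of length $r$}\label{alg:one}
\begin{algorithmic}[1]
\State Set $x_0=0$. For $t=0,1,\dots$ make one of the following moves.
\State \textbf{SCA step:} choose $\phi_t$ and $\eta_t$, compute $\hat x_t=\arg\min_x\tilde U_t(x;x_t)$, and set $x_{t+1}=x_t+\eta_t(\hat x_t-x_t)$.
\State \textbf{Perturbation} (at most $q$ times): choose any $x_{t+1}$ with $\norm{x_{t+1}-x_t}\le r$.
\end{algorithmic}
\end{algorithm}

A random start counts as one perturbation, and so does an explicit negative curvature step. Under the step size bound of Assumption~\ref{ass:step} below, an SCA step is
\begin{equation}\label{eq:step}
x_{t+1}=x_t-P_tg_t,\qquad P_t=\eta_tM_t^{-1}=p_t(H_t),\qquad 0\prec P_t\preceq(2/L_1)I,
\end{equation}
for a scalar function $p_t$. Conversely, each step of the form \eqref{eq:step} is an SCA step with $\eta_t=1$ and $M_t=P_t^{-1}$.

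Algorithm~\ref{alg:two} is our method with $q=1$. Fix a smooth nonincreasing function $\chi$ that equals $1$ on $(-\infty,0]$ and $0$ on $[1,\infty)$. Write $\chi'(\lambda)=\int e^{i\lambda\xi}\omega(\xi)\,d\xi$ and put $\alpha=4\int|\omega|$, an absolute constant with $\alpha\ge4$. For a failure probability $\delta\in(0,1)$ and a large absolute constant $C_1\ge48$, set
\[
\Lambda=\log\frac{3d\kappa S}{\delta},\qquad n=\lceil\log_2(C_1d\kappa\Lambda^2)\rceil,\qquad
\sigma=\frac1{100\alpha n^2},\qquad h=\frac1{\lceil8\kappa\rceil},
\]
\begin{equation}\label{eq:psi}
\chi_j(\lambda)=\chi(4n\lambda+3n-j+1),\qquad \psi=2^{-n}+\sum_{j=1}^n2^{-j}\chi_j .
\end{equation}
Thus $\psi=1$ on $(-\infty,-3/4]$ and $\psi=2^{-n}$ on $[-1/2,\infty)$. An escape phase moves at full speed along strongly negative curvature and almost freezes the directions that it would contract.

\begin{algorithm}[ht]
\caption{Volume expanding SCA}\label{alg:two}
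\begin{algorithmic}[1]
\State Draw $x$ uniformly from the ball of radius $1/\kappa$ about the origin.
\Loop
\State Let $\mu\in\{1,2,4,\dots\}$ be smallest with $\norm{g(x)}\le\sigma\mu^2$ and $H(x)\succeq-2\mu I$.
\If{$\lmin(H(x))<-\mu$} \Comment{escape phase}
\State Repeat $x\gets x-(h/\mu)\,\psi(H(x)/\mu)\,g(x)$ until $\norm{g(x)}>2\sigma\mu^2$, at most $2^n/h$ times.
\ElsIf{$\mu>1$} \Comment{Newton phase}
\State Repeat $x\gets x-h\,(H(x)+3\mu I)^{-1}g(x)$ exactly $1/h$ times.
\Else
\State \Return $x$
\EndIf
\EndLoop
\end{algorithmic}
\end{algorithm}

\section{Convergence analysis}

\subsection{Required assumptions}

\begin{assumption}\label{ass:U}
The objective is twice differentiable, $g$ is $L_1$-Lipschitz, $H$ is $L_2$-Lipschitz, and $U(0)-\inf U\le\Delta$. The accuracy is such that $\kappa\ge1$ and $S\ge1$.
\end{assumption}

\begin{assumption}\label{ass:step}
The surrogates have the form \eqref{eq:surrogate}, and $0<\eta_t\le\min\{1,2\lmin(M_t)/L_1\}$.
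\end{assumption}

The bound on $\eta_t$ is the descent condition in Lemma~1 of \cite{Bedi}, applied at each iteration. We assume no regularity of $\phi_t$ and nothing about how it is selected. The paper \cite{Bedi} also takes $U$ to be Lipschitz. Our hard function is Lipschitz, and our upper bounds do not need this property.

\subsection{Main results}

\begin{thm}\label{thm:lower}
There is an absolute constant $c\in(0,1)$ with the following property. Let $d\ge2$ and $\kappa\ge1/c$, let $q$ be an integer with $1\le q\le cS$, and put $\nu=\min\{d,S/q\}$. Then there is a smooth Lipschitz function $U$ satisfying Assumption~\ref{ass:U} on which every run of Algorithm~\ref{alg:one} that satisfies Assumption~\ref{ass:step} and has $r\le c\Delta/(q\epsilon)$ makes at least
\[
c\,\nu\,\frac{L_1\Delta}{\epsilon^2}
\]
SCA steps before visiting an $\epsilon$-SOSP. If every $M_t$ in the run has condition number at most $K$, it makes at least $c\,\nu\,e^{c\nu/K}L_1\Delta/\epsilon^2$ such steps.
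\end{thm}

The theorem concerns every run, so it holds with probability one for randomized methods. The condition on $r$ admits every $r\le\sqrt{\epsilon/L_2}$, including the radius of P-SCA. For such perturbations, a guarantee of $\Gamma\kappa S$ steps with $1\le\Gamma<cd$ requires $q\ge cS/\Gamma$. For polylogarithmic $\Gamma$ this is sharp up to logarithms. Indeed, under Assumption~\ref{ass:U}, perturbed gradient descent finds an $\epsilon$-SOSP with probability $1-\delta$ in $O(\kappa S\Lambda^4)$ iterations \cite[Theorem~3]{Jin}, and its perturbations are at least $\kappa$ iterations apart. The next theorem shows that the bound is also sharp, up to logarithms, for every $q\le S/d$.

\begin{thm}\label{thm:upper}
Under Assumption~\ref{ass:U}, Algorithm~\ref{alg:two} returns an $\epsilon$-SOSP with probability at least $1-\delta$ within
\[
O\!\left(d\,\frac{L_1\Delta}{\epsilon^2}\,\log^6\frac{3dL_1\Delta}{\epsilon^2\delta}\right)
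\]
steps. Its only perturbation is the random start, of length at most $\epsilon/L_1$. Its steps satisfy Assumption~\ref{ass:step} with $\eta_t=1$ and $M_t\succeq L_1I$, and each $M_t$ has condition number $O(d\kappa\Lambda^2)$.
\end{thm}

These surrogates majorize $U$, so Algorithm~\ref{alg:two} is also a majorization-minimization method. Their condition number has to grow with $d$. By Theorem~\ref{thm:lower} with $q=1$ and $S\ge d$, any bound polynomial in $d,\kappa,S$ requires $K=\Omega(d/\log(d\kappa S))$. The same transition occurs for a standard surrogate with no phases. Let $[H]_+$ denote the positive semidefinite part of $H$.

\begin{thm}\label{thm:classical}
Run SCA with $M_t=[H_t]_++\tau\sqrt{L_2\epsilon}\,I$, where $0<\tau\le1$, from a uniform point of the ball of radius $\epsilon/L_1$ about the origin and with no further perturbation.
\begin{enumerate}
\item[(a)] If $\tau=1/(8d)$, there is a constant step size, depending only on $d,\kappa,S$ and allowed by Assumption~\ref{ass:step}, with the following property. Under Assumption~\ref{ass:U}, the run visits an $\epsilon$-SOSP within $\mathrm{poly}(d,\kappa,S)\log(2/\delta)$ steps with probability at least $1-\delta$.
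\item[(b)] If $d\ge2$, $\kappa\ge1/c$ and $S\ge\max\{d,1/c\}$, then on some $U$ satisfying Assumption~\ref{ass:U} the run needs $e^{\Omega(\tau d)}$ steps, for all step sizes allowed by Assumption~\ref{ass:step}.
\end{enumerate}
\end{thm}

We now state five lemmas and deduce the theorems from them. Lemma~\ref{lem:volume} is proved here and the others in the supplementary material.

\paragraph{The hard function.}
Fix a large absolute constant $A$ and smooth functions $\zeta,W:\R\to[0,1]$ and $F:\R\to\R$ such that
\begin{itemize}
\item $\zeta=1$ on $[-1,1]$ and $\zeta=0$ outside $(-2,2)$;
\item $W=1$ on $[-3,3]$, $W=0$ outside $(-A,A)$, and $|W'|,|W''|\le1/8$;
\item $F(u)=-2u^2$ on $[-1,1]$, $F''\le-4$ on $[-3,3]$, $F''(u)=-6$ for $3\le|u|\le A$, and $F=0$ outside $(-2A,2A)$.
\end{itemize}
Put $B(u)=2u^2\zeta(u)$ and $G(u)=4u\zeta(u)$, so that $|B|,|G|\le8$. Let $m$ and $J$ be integers with $1\le m\le\min\{d-1,J/A_1\}$, where $A_1$ is a sufficiently large absolute constant. The function depends on $m+1$ of the $d$ coordinates, named $y$ and $z=(z_1,\dots,z_m)$. For $0\le y\le8J$, write $z_0=\max\{y-6J,0\}$ and set
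\begin{equation}\label{eq:hard}
U=f(y)+\norm z^2+\theta(y)V+W(z_m)\,G(y-7J+3),\qquad
V=\sum_{k=1}^m\big[F(z_k)+W(z_{k-1})B(z_k)\big].
\end{equation}
Here $\theta(y)=\vartheta(y/J)$ for a fixed smooth $\vartheta:\R\to[0,1]$ that equals $1$ on $[6,7]$ and $0$ outside $(5,8)$. The smooth function $f$ has $f(0)=0$ and, for an absolute constant $Q$, satisfies
\begin{itemize}
\item $-Q\le f'\le-4$ and $|f''|,|f'''|\le Q$;
\item $f''=2$ on the intervals $I_j=[J+4j+1,J+4j+3]$ for $0\le j<J$;
\item $f''=-4$ on $[6J+3,6J+A]$, and $f'=-4$ outside $[J,5J]\cup[6J+2,6J+A+1]$.
\end{itemize}
Such an $f'$ is obtained by adding translates of two fixed nonpositive bumps to the constant $-4$. We repeat this cycle $3q$ times through $U(y+8J,z)=U(y,z)+f(8J)$. Outside $0\le y\le24qJ$ we continue $U$ as a function of $y$ plus $\norm z^2$. Its slope in $y$ is $-4$ for $y<0$, rises smoothly to $0$ on $[24qJ,24qJ+1]$, and is $0$ afterwards. The result is smooth; note that $W$ is constant near $0$.

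Each cycle works as follows. On $I_j$ the Hessian in $(y,z)$ is $2I$, so a spectral step cannot advance $y$ without shrinking $z$. The term with $G$ then blocks $y$ until $z_m$ is large. The sum $V$ lets $z_k$ grow only after $z_{k-1}$ has grown. If a perturbation spoils one cycle, a later cycle shrinks $z$ again.

\begin{lemma}\label{lem:function}
There is an absolute constant $A_2\ge1$ such that the second and third derivatives of $U$ have operator norm at most $A_2$, every first partial derivative of $U-\norm z^2$ is at most $A_2$ in absolute value, and $U(0)-\inf U\le A_2qJ$. At every point with $y\le24qJ$, either $\norm g\ge2$ or $\lmin(H)\le-2$.
\end{lemma}

\begin{lemma}\label{lem:slow}
There is an absolute constant $A_3\ge2$ such that the following holds for $\kappa\ge A_3$. Consider a run on $U$ with at most $q$ perturbations of length $J$, whose steps \eqref{eq:step} have condition numbers at most $K\in[1,\infty]$. The run stays in $\norm z_\infty\le(q+1)J$. To reach $y\ge24qJ$ it needs at least
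\[
\frac{q\kappa Jm}{2A_3Q}\Big(1+\frac2{A_3K}\Big)^{(m-1)/2}
\]
SCA steps.
\end{lemma}

\paragraph{Volume expansion.}
For the upper bounds, $U$ is any function satisfying Assumption~\ref{ass:U} and $x_0$ denotes the random start. The inequality $\norm g^2\le2\kappa(U-\inf U)$ gives $U(x_0)-\inf U\le S+\sqrt{2S/\kappa}+1/(2\kappa)\le3S$. A step $s=-Pg$ with $0\prec P\preceq I/\kappa$ satisfies
\begin{equation}\label{eq:descent}
U(x)-U(x+s)\ge\tfrac12g^TPg\ge\tfrac\kappa2\norm s^2 .
\end{equation}
After $N$ such steps we therefore have
\begin{equation}\label{eq:apriori}
\norm{g_N}\le\sqrt{6\kappa S},\qquad \norm{x_N}\le1/\kappa+\sqrt{6SN/\kappa}.
\end{equation}
Call a map $T$ \emph{regular} on a Borel set $X$ if it is locally Lipschitz near $X$ and $T-\mathrm{id}$ is $\frac12$-Lipschitz on $X$.

\begin{lemma}\label{lem:volume}
For $0\le t<N$, let $T_t$ be regular on $X_t$, and let $b_t$ be a Borel function with $\log|\det DT_t|\ge b_t$ almost everywhere on $X_t$. Let $\mathcal E$ be a Borel set of starting points for which the iterates $x_{t+1}=T_t(x_t)$ satisfy $x_t\in X_t$, the bound \eqref{eq:apriori}, and $\sum_{t<N}b_t(x_t)\ge b$. Then $\Pr(x_0\in\mathcal E)\le(4\kappa SN)^de^{-b}$.
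\end{lemma}

\begin{proof}
Each $T_t$ is bi-Lipschitz on $X_t$, and in particular injective. Applying the area formula \cite{EG} once for each step shows that the image of $\mathcal E$ after $N$ steps has volume at least $e^b\operatorname{vol}(\mathcal E)$. By \eqref{eq:apriori}, this image lies in a ball whose radius is $1+\sqrt{6\kappa SN}\le4\kappa SN$ times that of the initial ball.
\end{proof}

In Algorithm~\ref{alg:two}, the step map depends only on the type of the phase and on $\mu$. The same is true of the sets $X$ in the next two lemmas.

\begin{lemma}\label{lem:newton}
Every step of a Newton phase starts in a set $X$ on which $H\succeq-2\mu I$, the step map $T$ is regular, and $\log|\det DT|\ge-4dh$ almost everywhere. The phase multiplies $\norm g$ by at most $e^3$. It either multiplies $\norm g$ by at most $1/2$ or decreases $U$ by at least $2^{-15}\sigma^2$.
\end{lemma}

\begin{lemma}\label{lem:escape}
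Every step of an escape phase starts in a set $X$ on which the step map $T$ is regular and, almost everywhere,
\[
\log|\det DT(x)|\ge h/8-2\alpha nd\,\norm{T(x)-x}/\mu .
\]
The steps of the phase have total length at most $16n\sigma\mu$, and the phase ends with $\norm g\le3\sigma\mu^2$. It either lasts the full $2^n/h$ steps or decreases $U$ by at least $3\sigma^2/16$.
\end{lemma}

The bound on the total length is the key estimate. A surrogate that varies along the path can destroy volume in all $d$ directions. Lemma~\ref{lem:escape} limits this loss in log-volume to $32\alpha n^2\sigma d\le d$ per phase, however long the phase lasts.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $J=\lfloor S/(A_2^3q)\rfloor$ and $m=\min\{d-1,\lfloor J/A_1\rfloor\}$. For small $c$ we have $m\ge1$, $qJ=\Omega(S)$ and $m=\Omega(\nu)$. The perturbations have normalized length at most $cS/q\le J$.

By Lemma~\ref{lem:function}, the function $\hat U(x)=A_2^2U(x/A_2)$ satisfies Assumption~\ref{ass:U} once $\kappa\ge A_2$. At corresponding points it has the same Hessian as $U$ and $A_2$ times the gradient. Dividing a run on $\hat U$ by $A_2$ therefore gives a run on $U$ with the same matrices $P_t$. By Lemma~\ref{lem:function}, the first run visits no SOSP until the second reaches $y\ge24qJ$. Lemma~\ref{lem:slow} now gives both bounds, since $(1+u)^{(m-1)/2}\ge\frac12e^{um/4}$ for $0\le u\le1$.

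To make the function Lipschitz, replace each term $z_k^2$ of $\norm z^2$ by a smooth convex function that agrees with it for $|z_k|\le(q+2)J$ and whose second derivative falls to zero within one further unit. This preserves the bounds used for Assumption~\ref{ass:U}. By Lemma~\ref{lem:slow}, no run reaches the modified region.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
A returned point has $\norm g\le\sigma\le1$ and $H\succeq-I$, so it is an SOSP. By \eqref{eq:psi} and Lemma~\ref{lem:newton}, each step has $0\prec P_t\preceq hI$ and condition number at most $\max\{2^n,\kappa+3\}$. This proves the claims about the surrogates. It remains to bound the probability of making $N$ steps. The constants $C_0$ and $C$ below do not depend on $C_1$.

\emph{Number of phases.} Consider the phases completed within $N$ steps. At most $3\cdot2^{15}S/\sigma^2=O(n^4S)$ of them decrease $U$ by $2^{-15}\sigma^2$ or more. At most $hN2^{-n}$ are escape phases of full length. By Lemmas~\ref{lem:newton} and~\ref{lem:escape}, all the others are Newton phases that at least halve $\norm g$.

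To count these, follow the quantity $\log_2\max\{\norm g/\sigma,1/2\}$. It is at least $-1$ and initially $O(nS)$. A halving phase starts with $\norm g>\sigma\mu^2/4\ge\sigma$, by the minimality of $\mu$, and so lowers it by at least $1$. Any other Newton phase raises it by less than $5$. An escape phase has $\mu<\kappa$ and raises it by at most $\log_2(6\kappa^2)\le2n$. Hence the first $N$ steps belong to at most
\[
N_{\rm ph}=C_0\big(n^5S+n2^{-n}hN\big)
\]
phases.

\emph{Volume.} In either type of phase, the lower bounds on $\log|\det DT|$ for the first $k$ steps add up to at least $hk/8-5d$. Over $N$ steps they add up to at least $hN/8-5dN_{\rm ph}$.

Partition the starting points that lead to $N$ steps according to the type, the value of $\mu$ and the length of each phase, truncated at step $N$. The classes are Borel, and within a class all runs use the same maps. By \eqref{eq:apriori} there are $O(n+\Lambda)$ possible values of $\mu$, and there are at most $2^n/h$ possible lengths. So the number of classes is $e^{O((n+\Lambda)N_{\rm ph})}$. Applying Lemma~\ref{lem:volume} to each class gives
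\[
\Pr(N\text{ steps are made})\le\exp\Big(-\frac{hN}8+C(d+n+\Lambda)\big(n^5S+n2^{-n}hN\big)+d\log(4\kappa SN)\Big).
\]
We have $n=O(\log C_1+\Lambda)$ and $2^n\ge C_1d\Lambda^2$. A large absolute $C_1$ therefore ensures $C(d+n+\Lambda)n2^{-n}\le1/16$. With $C_1$ fixed, the exponent is at most $-hN/16+O(dS\Lambda^6)+d\log(4\kappa SN)$. Since $h\ge1/(9\kappa)$, this is below $\log\delta$ when $N$ is a large constant multiple of $d\kappa S\Lambda^6$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:classical}]
(a) The map $H\mapsto[H]_+$ is a projection onto a convex set in the Frobenius norm. Hence $M(x)$ is $\sqrt d$-Lipschitz, and $M(x)^{-1}$ is $R$-Lipschitz with $R=\sqrt d/\tau^2$. Take $\eta=\frac14(\kappa/\tau+R\sqrt{6\kappa S})^{-1}$. Then \eqref{eq:descent} and \eqref{eq:apriori} apply, and $T=\mathrm{id}-\eta M^{-1}g$ is regular on $X=\{\norm g\le\sqrt{6\kappa S}\}$.

Almost everywhere $DT=Y-\eta E$, where $Y=I-\eta M^{-1}H$ and $\norm E\le R\norm g$. The eigenvalues of the symmetric matrix $Y$ are at least $1-\eta\ge3/4$. If $\lmin(H)<-1$, one of them is at least $1+8d\eta\ge e^{4d\eta}$. On $X$ we have $\norm{\eta Y^{-1}E}\le\frac43\eta R\norm g\le\frac13$, so
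\[
\log|\det DT|\ge4d\eta\,\mathbf 1\{\lmin(H)<-1\}-2d\eta-2d\eta R\norm g .
\]
The right side is at least $-d$ on $X$. It is at least $d\eta$ at each point that has $\norm g\le1/(2R)$ and is not an SOSP. By \eqref{eq:descent} and $M\preceq2\kappa I$, at most $N_0=48\kappa R^2S/\eta$ steps start with $\norm g>1/(2R)$. By Lemma~\ref{lem:volume}, the first $N$ iterates contain no SOSP with probability at most $(4\kappa SN)^d\exp(dN_0-d\eta(N-N_0))$. Both $N_0$ and $1/\eta$ are polynomial in $d,\kappa,S$, which proves (a).

(b) The hard function has $\norm H\le A_2$, so $M_t$ has condition number at most $1+A_2/\tau$. Apply Theorem~\ref{thm:lower} with $q=1$ and $\nu=d$.
\end{proof}

\section{Conclusion and future directions}

For spectral surrogates with the standard step size bound, the almost dimension free rate requires $\tilde\Omega(S)$ perturbations, which is the number that P-SCA uses. With between $1$ and $\min\{cS,S/d\}$ perturbations, the best rate is $\tilde\Theta(dL_1\Delta/\epsilon^2)$, and a random start attains it. We have not matched the lower bound in the intermediate range $S/d\ll q\ll S$. In particular, we do not know whether in this class a random start alone gives $\tilde O(\epsilon^{-7/2})$ iterations in arbitrarily high dimension. The lower bound does not cover momentum, longer steps or non-spectral surrogates. Algorithm~\ref{alg:two} uses full Hessians, and a version based on Hessian-vector products would be of interest.

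\appendix
\section*{Supplementary Material}

\section{Proof of Lemma~\ref{lem:function}}

Splitting into even and odd $k$ writes $V$ as two sums of functions of disjoint pairs of variables. These functions and their first three derivatives are bounded by absolute constants. Hence $|V|=O(m)$, each partial derivative of $V$ is $O(1)$, $\norm{\nabla V}=O(\sqrt m)$, and the second and third derivatives of $V$ have operator norm $O(1)$. The first three derivatives of $\theta$ are $O(1/J)$, and $m\le J/A_1$. The product rule gives the derivative bounds, and also $|\theta'V|\le1$ for large $A_1$. The gap is $O(QqJ+m)=O(qJ)$.

For the last claim, the case $y<0$ is clear, and by periodicity we may take $0\le y\le8J$. Then
\[
\partial_yU=f'+\theta'V+\theta\,W'(z_0)B(z_1)+W(z_m)\,G'(y-7J+3).
\]
If the last term vanishes, then $\partial_yU\le-4+1+1=-2$. Otherwise $W(z_m)\ne0$ and $7J-5<y<7J-1$. For large $A_1$ we have $J\ge A+6$, so $\theta=1$ and $W(z_0)=0$. Let $k\ge1$ be the first index with $W(z_k)\ne0$. Then $|z_k|<A$ and $W(z_{k-1})=0$, which gives
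\[
\partial^2_{z_k}U\le2+F''(z_k)+8|W''(z_k)| .
\]
This is at most $2-4$ if $|z_k|\le3$, and at most $2-6+1$ otherwise. So $\lmin(H)\le-2$. \qed

\section{Proof of Lemma~\ref{lem:slow}}

We take $A_1$ so large that $J\ge A+6$, $2A+\sqrt m\le J$ and $2Je^{-J/Q}\le1$. Put $a_t=\norm{P_t}\le2/\kappa$.

\paragraph{Blocks.}
If $H_t$ is block diagonal for some partition of the coordinates, then so is $P_t=p_t(H_t)$, whatever $p_t$ is. Call a coordinate \emph{isolated} if it forms a block by itself. Call $z_k$ \emph{held} if it is isolated, $\partial_{z_k}U=2z_k$ and $\partial_{z_k}^2U=2$. An SCA step multiplies a held coordinate by $1-2p_t(2)\in[0,1]$. The coordinates on which $U$ does not depend are isolated and play no role.

Every $z_k$ with $|z_k|\ge2A$ is held. The other coordinates, including $y$, have partial derivatives of size at most $4A+A_2$. If $\kappa$ exceeds a large absolute constant, an SCA step moves them by at most $\sqrt m$ in total, and it moves a block of one or two of them by at most $1$. Consequently, an SCA step never increases
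\[
\beta=\max\{J,\norm z_\infty\}.
\]
A perturbation increases $\beta$ by at most $J$, which proves the first claim. Also, no move of either kind changes $y$ by more than $J$.

\paragraph{Forced contraction.}
Suppose the run reaches $y\ge24qJ$. For $0\le i<3q$, epoch $i$ consists of the moves from the first time that $y\ge8Ji$ to the first time that $y\ge8J(i+1)$. At least $2q$ epochs contain no perturbation. Consider one of them, and translate $y$ so that \eqref{eq:hard} applies. The epoch starts with $0\le y\le J$.

While $y\le5J$, all the $z_k$ are held, and $y$ is isolated and increases by at most $1$ per step. Each $I_j$ has length $2$, so the steps that start in it advance $y$ by at least $1$ in total. Since $f''=2$ there, each such step advances $y$ by at most $Qp_t(2)$. Summing over $j$ gives $\sum p_t(2)\ge J/Q$. Thus $z$ has been multiplied by a factor at most $e^{-2J/Q}$ when $y$ first exceeds $5J$.

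If the epoch starts with $\beta>2J$, then $\beta$ is at least halved and drops by more than $J$. The total increase of $\beta$ over the run is at most $qJ$, and $\beta$ never falls below its initial value. So this happens in at most $q$ epochs. At least $q$ epochs therefore have no perturbation and start with $\beta\le2J$. Fix one of these.

When $y$ first exceeds $5J$, we have $\norm z_\infty\le2Je^{-2J/Q}\le e^{-J/Q}$. Near any point with $y\le6J$ and $\norm z_\infty<1$, the sum $V$ vanishes identically. So the $z_k$ remain held and $y$ remains isolated until the first time $t_0$ with $y\ge6J$. At that time
\begin{equation}\label{eq:small}
y\le6J+1,\qquad\norm z_\infty\le e^{-J/Q}.
\end{equation}

\paragraph{The coordinates grow in order.}
Let $t_k$ be the first time after $t_0$ with $|z_k|>1$. On the region $6J\le y\le7J-2$, $|z_m|\le1$, both $\theta(y)$ and $W(z_m)$ equal $1$ and have vanishing derivatives. In the coordinates $z_0=y-6J,z_1,\dots,z_m$, the Hessian there is tridiagonal, with
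\[
H_{k-1,k}=W'(z_{k-1})B'(z_k).
\]
This entry is nonzero only if $3<|z_{k-1}|<A$ and $|z_k|<2$. Two consecutive entries cannot both be nonzero, so the blocks have size at most two. In particular $y$ moves by at most $1$ per step. It is isolated and increasing on $[6J,6J+3]$. It is isolated and does not move on $[7J-4,7J-2]$, where $\partial_yU=-4+4=0$. Hence $y$ stays in $[6J,7J-2]$ up to time $t_m$. Since the epoch ends with $y\ge8J$, the time $t_m$ falls within the epoch.

In this region, a coordinate $z_k$ with $k\ge2$ is held whenever $|z_{k-1}|\le1$ and $|z_k|\le1$. It follows that $t_0<t_1<\dots<t_m$, and that $z_k$ is held for $t_0\le t<t_{k-1}$. At these times $2$ is an eigenvalue of $H_t$, so $p_t(2)\ge a_t/K$. Writing $z_k^+$ for the value after the step, we get
\begin{equation}\label{eq:hold}
|z_k^+|\le e^{-2a_t/K}|z_k|\qquad(t_0\le t<t_{k-1}).
\end{equation}

\paragraph{Each coordinate grows slowly.}
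Let $t_{k-1}\le t<t_k$, and drop the time index from $g$, $H$ and $P$. Since $|z_k|\le1$, we have $H_{kk}=4W(z_{k-1})-2\in[-2,2]$ and $g_k=H_{kk}z_k$. If $z_k$ is isolated, it changes by at most $2a_t|z_k|$.

Otherwise its block is $\{k-1,k\}$ and $3<|z_{k-1}|<A$. Then $H_{k-1,k-1}=-4+W''(z_{k-1})B(z_k)\le-3$. This uses $F''=-6$ if $k\ge2$, and $f''=-4$ if $k=1$. Also $|H_{k-1,k}|\le|z_k|/2$. The two symmetric $2\times2$ blocks of $P$ and $H$ commute, which means
\[
P_{k-1,k}\,(H_{kk}-H_{k-1,k-1})=H_{k-1,k}\,(P_{kk}-P_{k-1,k-1}).
\]
The difference on the left is at least $1$, so $|P_{k-1,k}|\le a_t|z_k|/2$. Now $z_k^+=z_k-P_{kk}g_k-P_{k-1,k}g_{k-1}$ and $|g_{k-1}|\le4A+A_2$. In both cases, for a large absolute $A_3$,
\begin{equation}\label{eq:grow}
|z_k^+|\le e^{A_3a_t}|z_k|\qquad(t_{k-1}\le t<t_k).
\end{equation}

Put $\Sigma_k=\sum_{t_{k-1}\le t<t_k}a_t$. Since $|z_k|>1$ at time $t_k$, the bounds \eqref{eq:small}, \eqref{eq:hold} and \eqref{eq:grow} give
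\[
A_3\Sigma_k\ge\frac JQ+\frac2K\sum_{j<k}\Sigma_j,\qquad\text{and by induction}\qquad
\Sigma_k\ge\frac J{A_3Q}\Big(1+\frac2{A_3K}\Big)^{k-1}.
\]
The epoch contains at least $\frac\kappa2\sum_k\Sigma_k$ steps. Applying the inequality of arithmetic and geometric means to this sum, and adding over the $q$ epochs, proves the lemma. \qed

\section{Proof of Lemma~\ref{lem:newton}}

The function $v\mapsto\mu^{-3}U(\mu v)$ has gradient $g/\mu^2$ and Hessian $H/\mu$. Its gradient is $\kappa$-Lipschitz and its Hessian is $1$-Lipschitz. In the variable $v$, the steps of both phases are given by the same formulas with $\mu=1$. Regularity and Jacobian determinants are unchanged, and a decrease of this function is multiplied by $\mu^3\ge1$ on returning to $U$. We therefore set $\mu=1$ here and in the next section, and index time from the start of the phase.

Before rescaling, $\mu/2$ met the Hessian condition in Algorithm~\ref{alg:two}, so it failed the gradient condition. The phase thus starts with $\sigma/4<\norm{g_0}\le\sigma$ and $H_0\succeq-I$. Let $X=\{H\succeq-2I,\ \norm g\le1\}$ and $u=(H+3I)^{-1}g$. On $X$ we have $\norm u\le\norm g$ and $Hu=g-3u$. The gradient after a step is $g^+=g-hHu+e$ with $\norm e\le h^2\norm u^2/2$, so
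\begin{equation}\label{eq:newton}
\norm{g^+}\le(1-h)\norm g+4h\norm u\le(1+3h)\norm g .
\end{equation}
By induction over the $1/h$ steps, both the gradient norm and the distance traveled stay below $e^3\sigma\le1$. So the iterates stay in $X$.

Iterating the first inequality of \eqref{eq:newton} bounds the final gradient norm by $e^{-1}\norm{g_0}+4h\sum_t\norm{u_t}$. If that norm exceeds $\norm{g_0}/2$, then $h\sum_t\norm{u_t}\ge\norm{g_0}/32\ge\sigma/128$. We have $g^Tu\ge\norm u^2$ on $X$. By \eqref{eq:descent} and the Cauchy--Schwarz inequality, $U$ then decreases by at least
\[
\frac h2\sum_t\norm{u_t}^2\ge\frac12\Big(h\sum_t\norm{u_t}\Big)^2\ge2^{-15}\sigma^2 .
\]

For $x,x'\in X$, the resolvent identity gives $\norm{u(x)-u(x')}\le(\kappa+1)\norm{x-x'}$, so $T=\mathrm{id}-hu$ is regular. By Rademacher's theorem, $H$ is differentiable almost everywhere, with $\norm{DH[v]}\le\norm v$. At such points of $X$, the derivative $Du[v]=(H+3I)^{-1}(Hv-DH[v]u)$ has norm at most $3\norm v$. Hence $\log|\det DT|\ge d\log(1-3h)\ge-4dh$. \qed

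\section{Proof of Lemma~\ref{lem:escape}}

\paragraph{Properties of $\psi$.}
The function $\chi_j$ falls from $1$ to $0$ on the $j$th of $n$ equal subintervals of $[-3/4,-1/2]$. On its support, $\chi_i=1$ for all $i>j$. Therefore
\begin{equation}\label{eq:support}
\lambda\le-\tfrac12\quad\text{and}\quad\psi(\lambda)\ge2^{-j}\qquad\text{on the support of }\chi_j .
\end{equation}
For symmetric $H,H'$ we have $\norm{e^{i\xi H}-e^{i\xi H'}}\le|\xi|\norm{H-H'}$. Together with $\chi(\lambda)=1+\int(i\xi)^{-1}(e^{i\lambda\xi}-1)\omega(\xi)\,d\xi$, this gives the standard estimate
\begin{equation}\label{eq:oplip}
\norm{\chi_j(H)-\chi_j(H')}\le\alpha n\norm{H-H'},
\end{equation}
and the same estimate for $\psi$. At most one $\chi_j'$ is nonzero at any point, so \eqref{eq:support} gives $|\psi'|\le\alpha n\psi$. Since $\psi$ is monotone, its divided differences satisfy
\begin{equation}\label{eq:divided}
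|\psi^{[1]}(\lambda,\lambda')|\le\alpha n\big(\psi(\lambda)+\psi(\lambda')\big).
\end{equation}

\paragraph{Decrease of the objective.}
With $\mu=1$, the phase starts with $\norm{g_0}\le\sigma$ and $-2\le\lmin(H_0)<-1$. Let
\[
X=\{\norm g\le2\sigma,\ -3\le\lmin(H)\le-3/4\}.
\]
For $x\in X$ put $s=-h\psi(H)g$ and $Y=I-hH\psi(H)$. The eigenvalue of $Y$ that corresponds to $\lambda$ lies in $[7/8,1+3h\psi(\lambda)]$. We have $\norm s\le\sigma/4$ and $g^+=Yg+e$ with $\norm e\le\norm s^2/2$. Hence $\norm{g^+}\le3\sigma$. Using $\norm s^2\le h^2g^T\psi(H)g$ and \eqref{eq:descent}, we get
\begin{equation}\label{eq:gain}
\norm{g^+}^2\le\norm{Yg}^2+3\sigma\norm s^2\le\norm g^2+8h\,g^T\psi(H)g\le\norm g^2+16\big(U(x)-U(x+s)\big).
\end{equation}

\paragraph{Length of the path.}
Define $\Psi=\sum_{j=1}^n\norm{\chi_j(H)g}$. By \eqref{eq:support}, $\norm{\chi_j(H)Yg}\ge(1+h2^{-j-1})\norm{\chi_j(H)g}$. With \eqref{eq:oplip} and the bound on $e$, a step from $X$ gives
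\[
\norm{\chi_j(H^+)g^+}\ge(1+h2^{-j-1})\norm{\chi_j(H)g}-4\alpha n\sigma\norm s .
\]
On the other hand, \eqref{eq:psi} gives $\norm s\le h\sum_j2^{-j}\norm{\chi_j(H)g}+2h2^{-n}\sigma$. Summing over $j$ and using $4\alpha n^2\sigma\le1/4$, we obtain
\[
\Psi(x+s)-\Psi(x)\ge\tfrac14\norm s-h2^{-n}\sigma .
\]
Suppose the first $k\le2^n/h$ steps start in $X$. Since $\Psi\ge0$ and $\Psi(x_k)\le3n\sigma$, their total length is at most $4(3n\sigma+\sigma)\le16n\sigma\le1/4$. Then $-9/4\le\lmin(H_k)\le-3/4$, so either $x_k\in X$ or $\norm{g_k}>2\sigma$, and in the latter case the phase ends. By induction, every step starts in $X$ and the length bound holds for the whole phase. If the phase ends with $\norm g>2\sigma$, summing \eqref{eq:gain} shows that $U$ has decreased by at least $3\sigma^2/16$.

\paragraph{The Jacobian.}
By \eqref{eq:oplip}, the map $x\mapsto\psi(H)g$ is Lipschitz on $X$ with constant $\kappa+2\alpha n\sigma\le2\kappa$. So $T$ is regular. At a point of $X$ where $H$ is differentiable, $DT=Y-hE$, where $Ev=D\psi(H)[DH[v]]\,g$ and $\norm E\le2\alpha n\sigma\le1$.

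Let $v_1,\dots,v_d$ be an orthonormal eigenbasis of $H$, with eigenvalues $\lambda_k$. The Daleckii--Krein formula \cite{Bhatia} states that, in this basis, $D\psi(H)$ multiplies the $(k,l)$ entry by $\psi^{[1]}(\lambda_k,\lambda_l)$. Hence
\[
v_k^TEv=v_k^TDH[v]\,w_k,\qquad w_k=\sum_l\psi^{[1]}(\lambda_k,\lambda_l)(v_l^Tg)\,v_l .
\]
So row $k$ of $E$ has norm at most $\norm{w_k}$, and \eqref{eq:divided} gives $\norm{w_k}\le\alpha n(\psi(\lambda_k)\norm g+\norm{\psi(H)g})$. The nuclear norm is at most the sum of the row norms, so
\[
h\norm E_*\le2\alpha n\sigma h\tr\psi(H)+\alpha nd\norm s .
\]
The matrix $hY^{-1}E$ has norm at most $1/7$. By Weyl's inequality \cite{Bhatia}, the moduli of its eigenvalues add up to at most its nuclear norm, which is at most $\frac87h\norm E_*$. Since $\log(1-u)\ge-\frac76u$ on $[0,1/7]$, it follows that $\log|\det(I-hY^{-1}E)|\ge-2h\norm E_*$.

An eigenvalue $\lambda\le-1/2$ of $H$ contributes at least $h\psi(\lambda)/4$ to $\log\det Y$. An eigenvalue $\lambda>-1/2$ has $\psi(\lambda)=2^{-n}$ and contributes at least $-2h\kappa2^{-n}\ge h\psi(\lambda)/4-3h\kappa2^{-n}$. As $2^n\ge48d\kappa$, we conclude that
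\[
\log|\det DT|\ge\Big(\frac14-4\alpha n\sigma\Big)h\tr\psi(H)-\frac h{16}-2\alpha nd\norm s .
\]
Finally, $4\alpha n\sigma\le1/16$, and $\tr\psi(H)\ge1$ because $\lmin(H)\le-3/4$. The right side is therefore at least $h/8-2\alpha nd\norm s$. \qed

\end{document}
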